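# Approximate monotonicity and convexity for Lipschitz functions on Hadamard manifolds: sharp rates at infinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a Lipschitz function on a Hadamard manifold of pinched negative curvature, and let $\rho$ be the distance from a base point. If $f$ satisfies the convexity inequality up to an additive constant, then $f$ differs from a convex function by $O(\sqrt\rho)$. If its generalized gradient is monotone up to an additive constant, the error is $O(\log\rho)$. Both rates are sharp. On a symmetric Hadamard manifold the sharp rate under the first hypothesis is $1$, $\sqrt\rho$ or $\rho$, according as the non-Euclidean factor has rank $0$, $1$ or at least $2$.

**M.S.C. 2010:** 53C21, 53C35, 39B82, 49J52.

**Key words:** Approximate convexity; approximate monotonicity; generalized gradient; Hyers–Ulam stability; Hadamard manifolds; symmetric spaces.

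## 1 Introduction

Hyers and Ulam [9] proved that a function on $\mathbb R^k$ which satisfies the convexity inequality up to a constant lies at bounded distance from a convex function; see [15] for a refinement. Monotonicity can be relaxed by a constant in the same way [16]. For generalized gradients this implies approximate convexity, so on $\mathbb R^k$ both relaxations lead to the same conclusion.

On a Hadamard manifold, Barani [2] showed that a locally Lipschitz function is convex exactly when its generalized gradient is monotone. Hosseini [8] treated lower semicontinuous functions. The Euclidean tools for stability are not available in this setting. The functions $\langle\zeta,\exp_y^{-1}(\cdot)\rangle$ need not be convex [12], convex interpolation can fail [6], and so can Carathéodory's theorem [14]. The closest large scale results known to us concern sets. In pinched negative curvature a quasiconvex set lies at bounded distance from its convex hull (Anderson [1], Bowditch [3]). In symmetric spaces of higher rank, convex sets are very rigid (Leeb [13], Kleiner and Leeb [10]).

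We relax each side of Barani's equivalence by a constant, and ask how closely a Lipschitz function $f$ can then be followed by one convex function $g$ on the whole manifold. We obtain the following sharp growth rates for $|f-g|$ on $N\times\mathbb R^k$, where $k\ge0$.

| $N$ | $f$ approximately convex | $\partial_cf$ approximately monotone |
|---|---|---|
| a point (by [9]) | $1$ | $1$ |
| pinched negative curvature | $\sqrt\rho$ | $\log\rho$ |
| symmetric of noncompact type, rank $\ge2$ | $\rho$ | not determined; at least $\log\rho$ |

In particular, the theorem of Anderson and Bowditch does not extend from sets to Lipschitz functions. Moreover, in pinched negative curvature the two relaxed conditions are no longer equivalent, even up to bounded perturbation.

Section 2 contains the geometric facts that we need. In Section 3 we compare the slopes of a function along two branching geodesics. Section 4 proves the second row of the table, and Section 5 deals with symmetric spaces.

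## 2 Preliminary

We refer to [4, 7] for background. Let $M$ be a finite dimensional Hadamard manifold with base point $x_0$, and put $\rho:=d(x_0,\cdot)$. The geodesic segment from $x$ to $y$ is written $[x,y]$. The function $d$ is convex on $M\times M$, and the distance from a closed convex set is convex on $M$. We set
$$(x|y)_z:=\tfrac12\big(d(x,z)+d(z,y)-d(x,y)\big).$$
We call $M$ *pinched* if $\dim M\ge2$ and its sectional curvatures lie between two negative constants. In that case we always rescale so that they are at most $-1$.

**Lemma 2.1.** *In a pinched Hadamard manifold the following hold.*

(i) *Each side of a geodesic triangle lies within distance $1$ of the union of the other two. Hence it contains a point within distance $1$ of both.*

(ii) $(x|y)_z\le d(z,[x,y])\le(x|y)_z+2$.

(iii) *If $\angle_z(x,y)\ge\pi/4$, then $d(z,[x,y])\le2$.*

(iv) *If $d(z,p)=1$ and $\angle_p(z,y)\ge\pi/2$, then $\angle_z(p,y)<\pi/4$.*

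(v) *If $d(z,z')\le D$, then $\angle_p(z,z')\le C(D)e^{-d(p,z)}$.*

*Proof.* Statements (i) and (iii)–(v) follow by comparison with the hyperbolic plane. There the distance in (iii) is at most $\operatorname{arcosh}(1/\sin\frac\pi8)<2$, and the angle in (iv) is at most $\arcsin(1/\cosh1)<\pi/4$. The first inequality in (ii) is the triangle inequality. For the second, take $w\in[x,y]$ within distance $1$ of both $[z,x]$ and $[z,y]$. Then add the inequality $d(z,x)\ge d(z,w)+d(w,x)-2$ to its analogue for $y$. $\square$

**Lemma 2.2.** *Let $M$ be pinched, let $K\subseteq M$ be closed and convex, and let $c$ be a unit speed segment or ray with $c(0)\in K$. Define the exit time $b:=\sup\{t:d(c(t),K)\le1\}$. Then*
$$|d(c(t),K)-(t-b)^+|\le3,\tag{2.1}$$
$$d(c(t),y)\ge t-b+d(c(b),y)-4\qquad(t\ge b,\ y\in K).\tag{2.2}$$

*Proof.* The function $d(c(t),K)$ is convex and nondecreasing, so only $t>b$ needs attention. Let $z:=c(b)$ and let $p$ be its projection on $K$, so that $d(z,p)=1$. Since the distance to $K$ does not decrease along $c$, we have $\angle_z(p,c(t))\ge\pi/2$. For $y\in K\setminus\{p\}$ we have $\angle_p(z,y)\ge\pi/2$. By Lemma 2.1 (iv), $\angle_z(y,c(t))\ge\pi/4$ for all $y\in K$. Now (ii) and (iii) give (2.2). Minimizing over $y$ gives $d(c(t),K)\ge t-b-3$, and clearly $d(c(t),K)\le t-b+1$. $\square$

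**Theorem 2.3** ([1], [3, Proposition 2.5.4]). *For every pinched $M$ there is a constant $\sigma\ge1$ with the following property. If $Q$ is closed and every segment with endpoints in $Q$ lies within distance $1$ of $Q$, then the closed convex hull of $Q$ lies within distance $\sigma$ of $Q$.*

By Lemma 2.1 (i), this applies to every closed set which is star-shaped about one of its points.

## 3 Approximate monotonicity and convexity

We write $\partial_cf$ for the generalized gradient (see [2, 5]).

**Definition 3.1.** Let $f:M\to\mathbb R$ be Lipschitz and let $\varepsilon\ge0$.

(i) $f$ is *$\varepsilon$-convex* if, for every geodesic $\gamma:[0,1]\to M$ and every $t\in[0,1]$,
$$f(\gamma(t))\le(1-t)f(\gamma(0))+tf(\gamma(1))+\varepsilon.$$

(ii) $\partial_cf$ is *$\varepsilon$-monotone* if, for all $x,y\in M$, $\zeta\in\partial_cf(x)$ and $\eta\in\partial_cf(y)$,
$$\langle P\zeta-\eta,\exp_y^{-1}x\rangle\ge-\varepsilon,$$
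where $P$ is parallel translation from $x$ to $y$.

**Remark 3.2.** We shall use the following facts.

(a) If $\gamma$ is a geodesic and $(f\circ\gamma)'(t)$ exists, then it equals $\langle\zeta,\gamma'(t)\rangle$ for some $\zeta\in\partial_cf(\gamma(t))$; see [2, (3.3)].

(b) It suffices to check Definition 3.1 (ii) for ordinary gradients at points of differentiability outside a null set. Indeed, $\partial_cf$ is the convex hull of the limits of such gradients [5].

(c) The generalized gradient of a convex function is $0$-monotone [2, Theorem 4.2].

(d) A convex function $g$ with $g\le C(1+\rho)$ is $C$-Lipschitz. To see this, let $t\to\infty$ in $g(\exp_xt\zeta)\ge g(x)+t|\zeta|^2$, where $\zeta\in\partial_cg(x)$.

**Lemma 3.3.** *If $\partial_cf$ is $\varepsilon$-monotone, then $f$ is $\varepsilon$-convex.*

*Proof.* Let $\varphi:=f\circ\gamma$ on $[0,1]$. By Remark 3.2 (a), $\varphi'(a)-\varphi'(b)\le\varepsilon/(b-a)$ for almost all $a<b$. Hence
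$$\varphi(t)-(1-t)\varphi(0)-t\varphi(1)=\int_0^t\!\!\int_t^1(\varphi'(a)-\varphi'(b))\,db\,da\le\varepsilon\log2.\qquad\square$$

The next lemma is the source of the two different rates. A slope measured at distance $h$ before a branching point is inherited by the branch. The loss is $1/h$ under one hypothesis and $e^{-h}$ under the other.

**Lemma 3.4.** *Let $M$ be pinched, $f$ be $1$-Lipschitz, $c:[0,\beta]\to M$ be a unit speed geodesic, and $\varphi:=f\circ c$. Put $z:=c(\beta)$. Suppose that $d(z,[c(0),y])\le D$, and put $r:=d(z,y)$. Let $0<t<\beta$ and $h:=\beta-t$. The following hold with $C=C(D)$.*

(i) *If $f$ is $1$-convex, then*
$$f(y)-f(z)\ge r\,\frac{\varphi(\beta)-\varphi(t)-C}{h}-C.$$

(ii) *If $\partial_cf$ is $\varepsilon$-monotone and $\varphi'(t)$ exists, then*
$$f(y)-f(z)\ge r\big(\varphi'(t)-Ce^{-h}\big)-\varepsilon\log(1+r)-C.$$

*Proof.* Both claims are trivial for $r\le D$, so let $r>D$. Put $p:=c(t)$. The triangle inequality gives $(p|y)_z\le(c(0)|y)_z\le D$. In particular $y\ne p$. Let $\gamma$ be the unit speed ray from $p$ through $y$, and let $\chi:=f\circ\gamma$. By Lemma 2.1 (ii),
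$$d(\gamma(h),z)\le2D+4,\qquad d(\gamma(h+r),y)\le2D.\tag{3.1}$$

In case (i), the convexity inequality at the points $0$, $h$, $h+r$ gives
$$\chi(h+r)-\chi(h)\ge r\,\frac{\chi(h)-\chi(0)-1}{h}-1.$$
The claim follows from (3.1).

In case (ii), choose $\zeta\in\partial_cf(p)$ with $\langle\zeta,c'(t)\rangle=\varphi'(t)$. Since $|\zeta|\le1$, Lemma 2.1 (v) and (3.1) give $\langle\zeta,\gamma'(0)\rangle\ge\varphi'(t)-Ce^{-h}$. For almost every $s>0$,
$$\chi'(s)\ge\langle\zeta,\gamma'(0)\rangle-\min\{2,\varepsilon/s\}.$$
The integral of the minimum over $[h,h+r]$ is at most $2+\varepsilon\log(1+r)$. We conclude again by (3.1). $\square$

## 4 Convex approximation in negative curvature

We first prove the upper bounds.

**Theorem 4.1.** *Let $M=N\times\mathbb R^k$, where $N$ is pinched and $k\ge0$. There is $C=C(M)$ such that the following hold for every $L$-Lipschitz function $f:M\to\mathbb R$.*

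(i) *If $f$ is $\varepsilon$-convex, there is a convex $g:M\to\mathbb R$ with $|f-g|\le C(L+\varepsilon)\sqrt{1+\rho}$.*

(ii) *If $\partial_cf$ is $\varepsilon$-monotone, there is a convex $g:M\to\mathbb R$ with $|f-g|\le C(L+\varepsilon)\log(e+\rho)$.*

*Proof.* Dividing by $L+\varepsilon$, we may assume $L=\varepsilon=1$. In cases (i) and (ii) respectively, put
$$\omega(s):=\sqrt{1+s},\quad\theta(h):=1/h;\qquad\qquad\omega(s):=\log(e+s),\quad\theta(h):=e^{-h}.$$
In both cases $\omega\ge1$ is increasing and subadditive, $\theta$ is decreasing, and
$$s\,\theta(\omega(s))\le\omega(s).\tag{4.1}$$
In Steps 1–3 we assume $k=0$.

*Step 1: the construction.* Let $\Omega$ be the closed ball of integer radius $n$ about $x_0$, and let $J:=2n$. Put $F:=f+A\,\omega(\rho)$, where $A=A(M)$ is fixed below. Let $y_0$ minimize $F$ on $\Omega$. Starting with the constant $g_0:=F(y_0)$, define for $0\le j<J$
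$$E_j:=\{y\in\Omega:g_j(y)\ge F(y)\},\qquad g_{j+1}:=g_j+\frac1J\,d(\cdot,K_j),$$
where $K_j$ is the closed convex hull of $E_j$.

The sets $E_j$ increase and contain $y_0$. Each $g_j$ is convex and $(j/J)$-Lipschitz. Each step adds nothing on $E_j$, and adds at most $1$ on the rest of $\Omega$. Hence $g:=g_J$ satisfies
$$g\le F+1\quad\text{on }\Omega.\tag{4.2}$$

*Step 2: a slope estimate.* Fix $x\in\Omega\setminus\{y_0\}$. Let $c:[0,R]\to\Omega$ be the unit speed geodesic from $y_0$ to $x$, and let $\varphi:=f\circ c$. Let $b_0\le\dots\le b_{J-1}$ be the exit times of $c$ for the sets $K_j$. By (2.1),
$$|g\circ c-\Gamma|\le3,\qquad\text{where}\quad\Gamma(t):=g_0+\frac1J\sum_{j<J}(t-b_j)^+.$$
In case (i) let $\psi$ be the largest convex minorant of $\varphi$, and in case (ii) let $\psi:=\varphi$. In both cases $\psi$ is $1$-Lipschitz and $\varphi-1\le\psi\le\varphi$.

Fix $j$ with $b_j>0$. Apply Theorem 2.3 to the union of the segments from $y_0$ to the points of $E_j$. We obtain $y\in E_j$ with $d(c(b_j),[y_0,y])\le\sigma+1$. Put $r:=d(c(b_j),y)$. Lemma 3.4 gives a constant $C_1=C_1(M)$ such that, for almost every $t\in(0,b_j)$,
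$$f(y)-\psi(b_j)\ge r\big(\psi'(t)-C_1\theta(b_j-t)\big)-C_1\omega(r).\tag{4.3}$$
In case (i) we have used here that $\psi'(t)\le(\varphi(b_j)-\varphi(t)+1)/(b_j-t)$. On the other hand, $y\in E_j$ and $g_j\le g$, so
$$f(y)+A\,\omega(\rho(y))\le g_j(y)\le\Gamma(b_j)+3+\frac jJ\,r.\tag{4.4}$$

Set $C_2:=C_1+1$, $A:=C_1+C_2$ and $a:=\omega(\rho(x)+4)$. By (2.2), $R-b_j+r\le\rho(y)+\rho(x)+4$. Therefore
$$A\,\omega(\rho(y))\ge C_1\omega(r)+C_2\,\omega(R-b_j)-Aa.\tag{4.5}$$
Define
$$\Lambda(t):=\psi(t)-\Gamma(t)+C_2\,\omega(R-t)-Aa-3.$$
Combining (4.3)–(4.5), we get
$$r\Big(\psi'(t)-C_1\theta(b_j-t)-\frac jJ\Big)\le-\Lambda(b_j).$$
Since $r\ge0$, it follows that
$$\Lambda(b_j)>0\ \Longrightarrow\ \psi'(t)\le\frac jJ+C_1\theta(b_j-t)\quad\text{for a.e. }t\in(0,b_j).\tag{4.6}$$

*Step 3: integration.* We have $\Gamma(0)=f(y_0)+A\,\omega(\rho(y_0))$ and $\omega(R)\le\omega(\rho(y_0))+a$. Hence $\Lambda(0)<0$. Let $t_1$ be the largest point of $[0,R]$ at which $\Lambda\le0$, and put $h:=\omega(R-t_1)$. We claim that
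$$\psi'(t)\le\Gamma'(t+h)+C_1\theta(h)\quad\text{for a.e. }t\in(t_1,R-h).$$
Let $j$ be the number of indices $i$ with $b_i\le t+h$, so that the right derivative of $\Gamma$ at $t+h$ is $j/J$. If $j=J$, the claim holds because $\psi'\le1$. Otherwise $b_j>t+h>t_1$, so $\Lambda(b_j)>0$ and (4.6) applies.

Integrate the claim, and use $\psi'\le1$ on the remaining part of $[t_1,R]$, which has length at most $h$. Since $\Gamma$ is nondecreasing, (4.1) gives
$$\psi(R)-\Gamma(R)\le\psi(t_1)-\Gamma(t_1)+C_2\,\omega(R-t_1)\le Aa+3.$$
Thus $f(x)-g(x)\le Aa+7$. This also holds at $y_0$, where $g\ge F\ge f$. Together with (4.2), we obtain $|f-g|\le C\omega(\rho)$ on $\Omega$, with $C$ independent of $n$. The functions $g$ are convex and $1$-Lipschitz on $M$, so a subsequential limit as $n\to\infty$ proves the theorem for $k=0$.

*Step 4: the Euclidean factor.* Put $f^n(x,z):=f(x,z)+3(|z|-n)^+$. This function satisfies the same convexity or monotonicity hypothesis as $f$. For $v\in\mathbb R^k$ with $|v|\le1$, let
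$$f_v(x):=\min_{z\in\mathbb R^k}\big(f^n(x,z)-\langle v,z\rangle\big).$$
This function is $1$-Lipschitz on $N$, and in case (i) it is $1$-convex.

In case (ii), suppose $f_v$ is differentiable at $x$ and $z$ is a minimizer. Then $(\operatorname{grad}f_v(x),v)\in\partial_cf^n(x,z)$. In the monotonicity inequality for two such points the Euclidean components cancel. So $\partial_cf_v$ is $1$-monotone, by Remark 3.2 (b).

Let $g_v$ be the $1$-Lipschitz convex approximant of $f_v$ from Step 3, and put
$$g^n(x,z):=\sup_{|v|\le1}\big(g_v(x)+\langle v,z\rangle\big).$$
Then $g^n$ is convex and $2$-Lipschitz, and $g^n\le f^n+C\omega(\rho)$.

By Lemma 3.3 and the Hyers–Ulam theorem, $f(x,\cdot)$ lies within a constant depending only on $k$ of a convex function. So for each $z$ it has an affine minorant whose value at $z$ is at least $f(x,z)-C$. The slope $v$ of this minorant satisfies $|v|\le1$, and $f_v(x)+\langle v,z\rangle\ge f(x,z)-C$. Hence $|f-g^n|\le C\omega(\rho)$ wherever $|z|\le n$. Another subsequential limit completes the proof. $\square$

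Next we show that both rates are sharp on every such manifold.

**Theorem 4.2.** *Let $M$ be as in Theorem 4.1, and let $L,\varepsilon>0$.*

(i) *There is an $L$-Lipschitz $\varepsilon$-convex function $f$ such that no convex $g$ satisfies $f-g=o(\sqrt\rho)$ as $\rho\to\infty$.*

(ii) *There is an $L$-Lipschitz function $f$ with $\varepsilon$-monotone $\partial_cf$ such that no convex $g$ satisfies $f-g=o(\log\rho)$.*

*Proof.* By pulling back from $N$ and multiplying by a small constant, it suffices to treat $M=N$ and to find examples with some finite $L$ and $\varepsilon$.

Let $c$ be a unit speed ray from $x_0$. Its Busemann function $B(x):=\lim_{t\to\infty}(d(x,c(t))-t)$ is $C^1$ and $1$-Lipschitz. Put
$$\lambda:=\tfrac12(\rho+B),\qquad\tau:=\tfrac12(\rho-B).$$
These functions are nonnegative and $1$-Lipschitz, and $\tau(c(t))=t$. By Lemma 2.1 (ii), $d(\cdot,c)-2\le\lambda\le d(\cdot,c)$.

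The function $\tau$ is nondecreasing along rays from $x_0$, so $\{\tau\le t\}$ is star-shaped. Let $u_t$ be the distance from the closed convex hull of this set. It is convex and $1$-Lipschitz, and Theorem 2.3 gives
$$u_t=0\ \text{ on }\{\tau\le t\},\qquad u_t\ge\tau-t-\sigma.\tag{4.7}$$

Let $y_t$ be the endpoint of a segment of length $t$ which leaves $c(t)$ orthogonally to $c$. By Lemma 2.1, $d(c(t),[x_0,y_t])\le2$, and
$$2t-4\le\rho(y_t)\le2t,\qquad\lambda(y_t)\ge t-2,\qquad t-4\le\tau(y_t)\le t+2.\tag{4.8}$$
A convex $g$ as in (i) or (ii) would be Lipschitz, by Remark 3.2 (d). Lemma 3.4 (ii) with $\varepsilon=0$ would then give, for almost every large $s$,
$$(g\circ c)'(s)\le\frac{g(y_t)-g(c(t))}{t}+\frac{C_g}{s},\qquad t:=s+\log s,\tag{4.9}$$
with $C_g$ independent of $c$.

*Proof of* (i). For $R\ge1$ put
$$f_R:=\frac1R\int_R^{2R}u_t\,dt+\frac1{\sqrt R}\min\{(\tau-R)^+,R\}.$$
This function is nonnegative and $2$-Lipschitz, and it vanishes on $\{\tau\le R\}$. We first show that it is $C$-convex, with $C=C(M)$. In this argument $O(1)$ denotes a bound depending only on $M$.

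Let $\gamma$ be a unit speed ray from $x_0$, and let $b\in[0,\infty]$ be its exit time for the image of $c$. By (2.1),
$$|\tau(\gamma(s))-\min\{s,b\}|\le5.\tag{4.10}$$
Put $C_3:=\sigma+7$. If $t\le b-C_3$, then $u_t(\gamma(t))=0$ and $u_t(\gamma(t+C_3))>1$. For such $t$, (2.1) gives $u_t(\gamma(s))=(s-t)^++O(1)$.

Let $\beta:=\min\{2R,\max\{R,b-C_3\}\}$. Then
$$f_R(\gamma(s))=\frac1R\int_\beta^{2R}u_t(\gamma(s))\,dt+\frac1R\int_R^\beta(s-t)^+dt+\frac{(s-R)^+-(s-\beta)^+}{\sqrt R}+O(1).$$
If $\beta\le R+\sqrt R$, the third term lies in $[0,1]$. Otherwise
$$\frac{(s-\beta)^+}{\sqrt R}=\frac1R\int_{\beta-\sqrt R}^{\beta}(s-t)^+dt+O(1),$$
so the negative term cancels against part of the second integral. In both cases $f_R\circ\gamma$ is within $O(1)$ of a convex nondecreasing function.

Now take any segment $[x,y]$. Choose $w\in[x,y]$ within distance $1$ of both $[x_0,x]$ and $[x_0,y]$. By convexity of $d$, the affinely parametrized segment $[w,x]$ stays within distance $1$ of an affinely parametrized final piece of $[x_0,x]$. The same holds for $[w,y]$. So on each side of $w$, $f_R$ is within $O(1)$ of a convex function which is nondecreasing away from $w$. After a bounded change of constants, these two functions join to a convex function on $[x,y]$. Hence $f_R$ is $C$-convex.

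By (4.10) and Lemma 2.1 (v), the set $\{\tau\ge R/2\}$ lies in a cone about $c$ whose angle tends to $0$ as $R\to\infty$. We can therefore choose rays $c_j$ and numbers $R_j\to\infty$ so that the corresponding sets $\{\tau_j\ge R_j/2\}$ are pairwise disjoint. Let $f$ be the supremum of the corresponding functions $f_{R_j}$. Then $f$ is $2$-Lipschitz and $C$-convex, and it equals $f_{R_j}$ on the $j$-th set.

Suppose that $g$ is convex and $f-g=o(\sqrt\rho)$. Write $c=c_j$ and $R=R_j$ with $j$ large. For $t\ge R$, (4.7) and (4.8) give
$$f(y_t)-f(c(t))\le t\,\frac{t+2-R}{R}+2.$$
By (4.9), $(g\circ c)'(s)\le(s-R)/R+o(R^{-1/2})$, uniformly for almost all $s\in[R,2R]$. Hence
$$g(c(2R))-g(c(R))\le R/2+o(\sqrt R).$$
But $f(c(R))=0$, and $f(c(2R))\ge R/2-\sigma+\sqrt R$ by (4.7). This is a contradiction as $j\to\infty$.

*Proof of* (ii). Put
$$\Phi:=\int_0^\infty\frac{u_t\,dt}{(1+t)^{3/2}},\qquad q:=\lambda+(1+\rho)^{3/4},\qquad f:=\Phi+16\rho-\log q.$$
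The function $\Phi$ is convex and $2$-Lipschitz. Also $q\ge1$ is $2$-Lipschitz. So $f$ is Lipschitz.

Let $x_1,x_2\ne x_0$ be points of differentiability of $f$, and let $\Delta:=d(x_1,x_2)$. Primes denote derivatives along the unit speed geodesic from $x_1$ to $x_2$, and the subscripts $1,2$ denote values at its ends. By Remark 3.2 (b), we must prove
$$f_2'-f_1'\ge-C/\Delta.\tag{4.11}$$
Since $f$ is Lipschitz, we may assume $\Delta\ge16\sigma$. Reversing the geodesic if necessary, we may also assume $\rho_1'+\rho_2'\ge0$.

If $\rho_2'-\rho_1'\ge1/4$, then $f_2'-f_1'\ge0$, because $|(\log q)'|\le2$. Suppose then that $\rho_2'-\rho_1'<1/4$. The geodesic misses $x_0$, and Hessian comparison gives $\rho''\ge1-\rho'^2$. This forces $\rho_1'\ge1/2$, since otherwise $|\rho'|\le3/4$ throughout and $\rho_2'-\rho_1'\ge7\Delta/16$.

Consequently $(1-\rho')'\le-(1-\rho')$, which gives $\rho_2'-\rho_1'\ge(1-\rho_1')/2$. Moreover $q_1'\ge\lambda_1'\ge-(1-\rho_1')/2$. These two inequalities show that
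$$f_2'-f_1'\ge\Phi_2'-\Phi_1'-2/q_2.$$
If $q_2\ge\Delta/64$, then (4.11) follows.

If $q_2<\Delta/64$, then $\tau_2=\rho_2-\lambda_2\ge\rho_1+\Delta/2-\Delta/64$. For $\rho_1<t<\rho_1+\Delta/8$, the function $u_t$ vanishes near $x_1$, and $u_t(x_2)\ge\Delta/4$ by (4.7). Its slope therefore increases by at least $1/4$ along the geodesic. These values of $t$ are less than $\rho_2$, so
$$\Phi_2'-\Phi_1'\ge\frac{\Delta}{32(1+\rho_2)^{3/2}}\ge\frac{\Delta}{32q_2^2}\ge\frac2{q_2}.$$
This proves (4.11).

Suppose now that $g$ is convex and $f-g=o(\log\rho)$. Put $\mu(s):=\int_0^s(1+t)^{-3/2}dt$. By (4.7) and (4.8),
$$f(y_t)-f(c(t))\le t\big(16+\mu(t+2)\big)-\tfrac14\log t+O(1).$$
For $t=s+\log s$ we have $\mu(t+2)-\mu(s)=O(s^{-3/2}\log s)$. Thus (4.9) gives, for almost every large $s$,
$$(g\circ c)'(s)\le16+\mu(s)-\frac{\log s}{5s}.$$
It follows that
$$g(c(R))\le16R+\int_0^R\mu(s)\,ds-\tfrac1{10}(\log R)^2+O(1).$$
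By (4.7), however, $f(c(R))\ge16R+\int_0^R\mu(s)\,ds-O(\log R)$. This contradicts $f-g=o(\log\rho)$. $\square$

**Corollary 4.3.** *Let $M$ be as in Theorem 4.1, and let $\varepsilon>0$. There is a Lipschitz $\varepsilon$-convex function on $M$ which is not within $o(\sqrt\rho)$ of any Lipschitz function whose generalized gradient is $\varepsilon'$-monotone for some $\varepsilon'\ge0$.*

*Proof.* Combine Theorem 4.2 (i) with Theorem 4.1 (ii). $\square$

## 5 Symmetric spaces

In higher rank even a sublinear error is impossible. The proof uses the holonomy of chains of strongly asymptotic geodesics. We take this idea from Leeb [13] and Kleiner–Leeb [10].

**Theorem 5.1.** *Let $N$ be a symmetric space of noncompact type and rank at least $2$, let $M=N\times\mathbb R^k$, and let $L,\varepsilon>0$. There is an $L$-Lipschitz $\varepsilon$-convex function $f$ on $M$ such that no convex $g$ satisfies $f-g=o(\rho)$.*

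*Proof.* As before, it suffices to treat $M=N$ with some finite $L$ and $\varepsilon$.

Let $G$ be the identity component of the isometry group, and let $\exp(\mathfrak a)x_0$ be a maximal flat. Choose a regular unit vector $H\in\mathfrak a$ whose Weyl orbit contains $-H$. Let $U^\pm$ be the unipotent subgroups given by the roots that are positive, respectively negative, on $H$. Let $Z$ be the pointwise stabilizer of the flat. For $X\in\mathfrak a$ put $\gamma_X(t):=\exp(X+tH)x_0$. These geodesics have common endpoints $\xi^\pm$. We use the following standard facts [7, 11].

- For $u\in U^\pm$ we have $d(u\gamma_X(t),\gamma_X(t))\to0$ as $t\to\pm\infty$.
- The set $U^+Z\exp(\mathfrak a)U^-$ is open in $G$, and the four factors depend continuously on the product.
- The maps $u\mapsto u\xi^-$ on $U^+$ and $v\mapsto v\xi^+$ on $U^-$ are diffeomorphisms onto open dense subsets of $G\xi^+=G\xi^-$.

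Consider the pairs $(u,v)\in U^+\times U^-$ for which
$$vu=u'z\exp(Y)v',\qquad u'\in U^+,\quad z\in Z,\quad v'\in U^-,\quad Y\in\mathfrak a\setminus\mathbb RH.\tag{5.1}$$
They form an open set. To see that it is nonempty, choose a root whose coroot is not proportional to $H$, which is possible because $\dim\mathfrak a\ge2$. Then use, in the associated image of $SL(2,\mathbb R)$, the identity
$$\begin{pmatrix}1&0\\1&1\end{pmatrix}\begin{pmatrix}1&1\\0&1\end{pmatrix}=\begin{pmatrix}1&\frac12\\0&1\end{pmatrix}\begin{pmatrix}\frac12&0\\0&2\end{pmatrix}\begin{pmatrix}1&0\\\frac12&1\end{pmatrix}.$$
By density we may choose $(u,v)$ as in (5.1) so that also $v\xi^+\in U^+\xi^-$ and $u\xi^-\in U^-\xi^+$.

For every $X\in\mathfrak a$, consider the chain of geodesics
$$\gamma_X,\qquad v\gamma_X,\qquad vu\gamma_X,\qquad u'\gamma_{X+Y},\qquad\gamma_{X+Y}.\tag{5.2}$$
The distance between consecutive members tends to $0$ at $-\infty$, $+\infty$, $-\infty$ and $+\infty$ respectively. All their endpoints belong to
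$$\Xi:=\{\xi^+,\ \xi^-,\ v\xi^+,\ vu\xi^-\}.$$
Any two points of $\Xi$ are joined by a geodesic. Indeed, (5.2) accounts for four of the six pairs. The pairs $(\xi^+,v\xi^+)$ and $(\xi^-,vu\xi^-)$ are covered by the choice of $v$ and $u$.

Let $S$ be the union of the four rays from $x_0$ to $\Xi$, and put $f:=d(\cdot,S)$. The union of any two of the rays is at finite Hausdorff distance from a complete geodesic. Hence there is $\varepsilon$ such that every segment with endpoints in $S$ lies within distance $\varepsilon$ of $S$. Compare an arbitrary segment with the segment joining nearest points in $S$ to its ends. Convexity of $d$ then shows that $f$ is $\varepsilon$-convex.

Suppose that $g$ is convex and $f-g=o(\rho)$. On each geodesic in (5.2), $f$ is bounded. So $g$ is convex and sublinear there, hence constant. By Remark 3.2 (d), $g$ is Lipschitz, so the constants on consecutive members agree. Therefore $g=g(x_0)$ on $\gamma_{jY}$ for every $j\in\mathbb N$.

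Let $Y^\perp\ne0$ be the component of $Y$ orthogonal to $H$, and put $\alpha(t):=\exp(tY^\perp)x_0$. The point $\alpha(j)$ lies on $\gamma_{jY}$, so $g(\alpha(j))=g(x_0)$. The endpoint of $\alpha$ makes Tits angle $\pi/2$ with $\xi^+$, while each point of $\Xi$ makes angle $0$ or $\pi$. Thus $\alpha$ is none of the four rays. Its distance from each of them is convex, vanishes at $0$ and is not identically zero, so it grows linearly. Hence $f(\alpha(j))$ grows linearly in $j$, a contradiction. $\square$

Every symmetric Hadamard manifold has the form $N\times\mathbb R^k$, where $N$ is a point or is of noncompact type. We can now state the classification.

**Theorem 5.2.** *Let $M=N\times\mathbb R^k$ be a symmetric Hadamard manifold. Put $\nu:=0$, $\frac12$ or $1$, according as $N$ has rank $0$, $1$ or at least $2$.*

(i) *Every Lipschitz $\varepsilon$-convex function on $M$ differs from some convex function by $O(\rho^\nu)$. For $\varepsilon>0$, this is false with $o(\rho^\nu)$ in place of $O(\rho^\nu)$.*

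(ii) *If $M$ is not Euclidean and $\varepsilon>0$, some Lipschitz function with $\varepsilon$-monotone generalized gradient is not within $o(\log\rho)$ of any convex function.*

*Proof.* (i) In rank $0$ the bound is the Hyers–Ulam theorem, and a small multiple of $\sin z_1$ shows that it is sharp. In rank $1$, $N$ is pinched and Theorems 4.1 and 4.2 apply. In higher rank $g=0$ gives the bound, and Theorem 5.1 gives sharpness.

(ii) The manifold $M$ contains a complete totally geodesic hyperbolic plane $\Pi$. Let $f$ be the $L$-Lipschitz function on $\Pi$ given by Theorem 4.2 (ii). If $\Pi\ne M$, extend it by
$$\tilde f(x):=\min_{y\in\Pi}\big(f(y)+2L\,d(x,y)\big).$$
Suppose that $\tilde f$ is differentiable at $x\notin\Pi$ and that $y$ is a minimizer. The gradient of $2Ld$ on $M\times\Pi$ at $(x,y)$ is then $(\operatorname{grad}\tilde f(x),-\zeta)$, with $\zeta\in\partial_cf(y)$. Take two such pairs. Since $d$ is convex, the monotonicity pairing of the two gradients of $\tilde f$ is at least that of the two vectors $\zeta$, hence at least $-\varepsilon$. By Remark 3.2 (b), $\partial_c\tilde f$ is $\varepsilon$-monotone. A convex function within $o(\log\rho)$ of $\tilde f$ would restrict to one within $o(\log\rho)$ of $f$ on $\Pi$, which is impossible. $\square$

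**Example 5.3.** Let $\mathbb S^n_{++}$ be the cone of positive definite matrices, with the metric given by the Hessian of $-\ln\det$, as in [2, Example 3.3]. It is isometric to $(SL(n,\mathbb R)/SO(n))\times\mathbb R$, and the first factor has rank $n-1$. For Lipschitz $\varepsilon$-convex functions the sharp rate is therefore $1$ for $n=1$, $\sqrt\rho$ for $n=2$, and $\rho$ for $n\ge3$. For $n=2$, an $\varepsilon$-monotone generalized gradient improves the rate to $\log\rho$.

**Remark 5.4.** We have not determined the sharp rate for $\varepsilon$-monotone generalized gradients when $N$ has rank at least $2$. Theorem 5.2 places it between $\log\rho$ and $\rho$.
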